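\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\e}{{\rm e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf\Large Efficient Online Learning of k-CNF Boolean Functions\\
Costs a Doubly Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much logarithmic loss an efficient algorithm must suffer when
predicting $n$ labels generated by an unknown monotone conjunction of $d$ variables.
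The intractable Bayesian predictor loses at most $d$ bits, and Veness and Hutter gave
efficient predictors with bounds $2d^2$ and $(d+1)\log(n+1)$.
We give an efficient deterministic predictor whose loss is $O(d\log\log(n/d+4))$ and
never exceeds $d\log(d+1)+5$.
Assuming that Goldreich's generator is pseudorandom at some polynomial stretch, we show
that the doubly logarithmic factor is necessary for all horizons from linear to
quasi-polynomial in $d$.
Both results extend to $k$-CNF Boolean functions.
\end{abstract}

\begin{keywords}
k-CNF, Online Learning, Logarithmic Loss, Local Pseudorandom Generators
\end{keywords}

\section{Introduction}

Conjunctions and $k$-CNF formulas were among the first classes shown to be efficiently
learnable \cite{Val84}.
Thirty years later, Veness and Hutter \cite{VH14} considered predicting their outputs
probabilistically, on arbitrary input sequences, under the logarithmic loss.
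For monotone conjunctions of $d$ variables, they showed that the uniform Bayesian mixture
attains the optimal worst case loss of $d$ bits, but is \#P-complete to evaluate.
Their main theorem gives an efficient substitute with loss at most $2d^2$, and a second
algorithm loses at most $(d+1)\log(n+1)$ bits on $n$ examples.
The conference version \cite{VHOB15} adds a third algorithm.
To our knowledge, the guarantees available for efficient predictors have remained either
quadratic in $d$ or logarithmic in $n$.

Cumulative log-loss is a code length, so any distance between these bounds and $d$ is
compression given up in exchange for speed.
Hardness of the exact mixture says little about how much has to be given up.
For instance, it leaves open whether some other efficient predictor loses only $2d$ bits.

Our approach rests on keeping a weighted record of negative examples, arranged so that
whenever a confident prediction based on the record fails, the record improves
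substantially.
The main contribution is a deterministic predictor with loss $O(d\log\log(n/d+4))$
(Theorem~\ref{thm:main}).
It does not need to know $n$, and takes total time $O(nd)+n^{1+o(1)}$.
Along the way, a short argument lowers the horizon-free bound from $2d^2$ to
$d\log(d+1)+4$ at no extra computational cost (Theorem~\ref{thm:memo}).
These results are unconditional.
The second contribution is a matching lower bound (Theorem~\ref{thm:lower}), under a
standard assumption on local pseudorandom generators.
In particular, with $n=d^2$ examples the best loss attainable in polynomial time is
$\Theta(d\log\log d)$, so no efficient predictor is within a constant factor of the
Bayesian one.
For $k$-CNF functions with $k$ fixed, the corresponding rate is
$\Theta(d^k\log\log(n/d^k))$, for horizons up to quasi-polynomial in $d$.

\section{Preliminaries}

We keep to the notation of \cite{VH14} where possible.

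\paragraph{Notation.}
Let $\cB:=\{0,1\}$ and $[d]:=\{1,\dots,d\}$.
We write $a^i$ for component $i$ of $a\in\cB^d$, and call $\{i:a^i=0\}$ the
\emph{zero set} of $a$.
A set $\cS\subseteq[d]$ defines the monotone conjunction
$h_\cS(a):=\bigwedge_{i\in\cS}a^i$.
A $k$-CNF function is a conjunction of clauses of $k$ literals each.
The binary and natural logarithms are $\log$ and $\ln$.
We will use the elementary bound
\begin{equation}\label{eq:log}
-\log(1-p)~\le~2p\qquad\text{for }0\le p\le\tfrac12 .
\end{equation}

\paragraph{Problem Setup.}
In step $t$, a predictor $\rho$ is shown $a_t\in\cB^d$, announces a distribution $p_t$ on
$\cB$, and then sees the label $x_t$.
Its cumulative loss is $\cL_n(\rho):=-\sum_{t=1}^n\log p_t(x_t)$.
The data is \emph{generated} by a function if that function maps every $a_t$ to $x_t$.
A step is positive if $x_t=1$ and negative otherwise.
A possibly randomized predictor is \emph{efficient} if it outputs the rational number
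$p_t(1)$ in time polynomial in $d$ and $t$.
When quoting explicit time and space bounds, we charge unit cost for an arithmetic
operation, a dictionary operation or a stored number.
All numbers in our algorithms are rationals of polynomial length, so the algorithms are
also efficient when bit operations are counted.

\paragraph{Live zeros.}
Valiant's algorithm discards a variable once it is false in a positive example.
Let $\cD_t$ contain the variables not discarded before step $t$, and define the
\emph{live zeros} of $a_t$ by
\[
Z_t~:=~\{i\in\cD_t : a^i_t=0\}.
\]
Thus $\cD_1=[d]$, a positive step gives $\cD_{t+1}=\cD_t\setminus Z_t$, and a negative step
gives $\cD_{t+1}=\cD_t$.

\begin{lemma}\label{lem:live}
If the data is generated by $h_{\cS^*}$, then $x_t=0$ if and only if $Z_t$ meets $\cS^*$.
Moreover, $\sum_{t:x_t=1}|Z_t|\le d$.
\end{lemma}
\begin{proof}
No variable of $\cS^*$ is false in a positive example, so $\cS^*\subseteq\cD_t$ for all $t$.
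This gives the first claim.
The sets $Z_t$ of the positive steps are pairwise disjoint, which gives the second.
\end{proof}

\section{A horizon-free algorithm for monotone conjunctions}

Lemma~\ref{lem:live} shows that a positive step can afford a loss proportional to $|Z_t|$.
This already improves the main theorem of \cite{VH14}.

\paragraph{Algorithm.}
We modify the hybrid predictor of \cite{VH14} by memorizing live zeros in place of whole
inputs, which permits a far less extreme prior.
Let $\cA_t:=\{Z_{t'}:t'<t,\ x_{t'}=0\}$.
The predictor $\beta_d$ announces
\[
p_t(1)~:=~\begin{cases}0&\text{if }Z_t\in\cA_t,\\ (d+1)^{-|Z_t|}&\text{otherwise.}\end{cases}
\]
With $\cA_t$ kept in a trie, it needs $O(d)$ time per step and $O(nd)$ space.

\paragraph{Analysis.}
We treat the two labels separately.

\begin{theorem}\label{thm:memo}
For all $n,d\ge1$ and all data generated by a monotone conjunction,
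$\cL_n(\beta_d)\le d\log(d+1)+4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:live}, a step with $Z_t\in\cA_t$ is negative and so costs nothing.
The positive steps cost $\sum_{t:x_t=1}|Z_t|\log(d+1)\le d\log(d+1)$.
The remaining negative steps have distinct nonempty sets $Z_t$.
By Equation~\ref{eq:log} they cost at most
\[
2\sum_{\emptyset\ne Z\subseteq[d]}(d+1)^{-|Z|}
~=~2\Big(\big(1+\tfrac1{d+1}\big)^d-1\Big)~\le~2(\e-1)~<~4 . \qedhere
\]
\end{proof}

\paragraph{Discussion.}
To do better, we would like to replace the base $d+1$ by a much smaller number $\Delta$.
Memorization then fails, because the sum of $\Delta^{-|Z|}$ over all $Z$ is exponential in
$d/\Delta$.
We must predict $0$ confidently on sets whose label has not been deduced, while rarely
being wrong in doing so.

\section{An efficient algorithm with doubly logarithmic loss}\label{sec:main}

We store weighted sets that are known to meet $\cS^*$, and predict $0$ confidently when
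$Z_t$ has a subset $T$ that is contained in stored sets of large total weight.
If the label is nevertheless $1$, then $T$ misses $\cS^*$, and each stored $E\supseteq T$
yields a smaller set $E\setminus T$ that meets $\cS^*$.
A potential function will show that this cannot happen often.

Weighting sets geometrically by size, and passing from $E$ to $E\setminus T$ for a set $T$
of high degree, are ideas from the hypergraph container method \cite{BMS15,ST15}.
The closest relative is the algorithm of Campos and Samotij \cite[Section~3]{CS24}.
It receives its hypergraph in advance and chooses which sets $T$ to ask about.
Here an adversary chooses the questions, and a negative label for $Z_t$ need not determine
the label of $T$.
We handle this with a concave potential, in the spirit of $p$-norm algorithms \cite{GLS01}
and the dual ascent view of online learning \cite{SS07}, whose thresholds depend on the
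size of a set.

\paragraph{Algorithm.}
Time is divided into epochs $L=1,2,\dots$, where epoch $L$ has $d\,2^{L-1}$ steps.
Step $n$ therefore lies in epoch $L_n:=\lceil\log(n/d+1)\rceil$.
In epoch $L$ we use
\begin{equation}\label{eq:params}
\Delta:=(4L)^5,\qquad
K:=\Big\lfloor\frac{L}{3\log\Delta}\Big\rfloor,\qquad
\lambda:=\frac1{16L^2},\qquad
\eta:=\Delta^{-K-1}.
\end{equation}
Note that $K\le L/30$ and $\Delta^K\le2^{L/3}$.
The state assigns a weight $\mu(E)\ge0$ to each $E\subseteq[d]$ with $1\le|E|\le K$.
We call $E$ \emph{stored} if $\mu(E)>0$.
The \emph{degree} of a nonempty set $T$, and the \emph{load} and \emph{threshold} of $E$,
are
\[
g(T):=\Delta^{|T|}\sum_{E\supseteq T}\mu(E),\qquad
f(E):=\sum_{\emptyset\ne T\subseteq E}g(T)^L,\qquad
\theta(E):=2-\frac{|E|}{L}.
\]
Thus $1\le\theta(E)\le2-1/L$.
A nonempty set $T$ is \emph{heavy} if $g(T)\ge\frac14$.
A set $Z$ is \emph{suspect} if $|Z|>K$ or $Z$ has a heavy subset.
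Algorithm~\ref{alg:main} defines the predictor $\sigma_d$, with $p_t(0):=1-p_t(1)$.
The weights are reset between epochs, but $\cD_t$ is not.

\begin{algorithm}[t!]
\caption{The predictor $\sigma_d$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$L=1,2,\dots$}
  \STATE Set $\Delta,K,\lambda,\eta$ by Equation~\ref{eq:params}, and set $\mu\leftarrow0$
  \FOR{each step $t$ of epoch $L$}
    \STATE Read $a_t$ and compute its live zeros $Z\leftarrow Z_t$
    \STATE $p_t(1)\leftarrow4^{-L}$ if $Z$ is suspect, and
           $p_t(1)\leftarrow\Delta^{-|Z|}$ otherwise
    \STATE Read $x_t$
    \IF{$x_t=0$ and $Z$ is not suspect}
      \STATE $\mu(Z)\leftarrow\mu(Z)+\frac18\Delta^{-|Z|}$ \hfill(\emph{insert})
    \ELSIF{$x_t=1$, $|Z|\le K$ and $Z$ is suspect}
      \STATE Let $T$ be the lexicographically first heavy subset of $Z$
      \STATE $\mu(E\setminus T)\leftarrow\mu(E\setminus T)+\lambda\Delta^{|T|}\mu(E)$
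             for all stored $E\supseteq T$ \hfill(\emph{link})
    \ENDIF
    \WHILE{some stored $E$ has $f(E)>\theta(E)+\frac1{2L}$}
      \STATE $\mu(E)\leftarrow\mu(E)-\eta$ \hfill(\emph{prune})
    \ENDWHILE
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Let the data be generated by $h_{\cS^*}$.
We prove two lemmas about a single epoch, and then sum over epochs.

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg:main} is well defined, every stored set meets $\cS^*$, and every weight
is a nonnegative integer multiple of $\eta$.
At the start and end of each step,
\begin{equation}\label{eq:balanced}
f(E)~\le~\theta(E)+\tfrac1{2L}~\le~2\qquad\text{for all stored }E,
\end{equation}
and $\sum_{E\ni i}\mu(E)\le2/\Delta$ for all $i\in[d]$.
\end{lemma}
\begin{proof}
We use induction over the operations.
An inserted set meets $\cS^*$ by Lemma~\ref{lem:live}, and has at most $K$ elements.
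In a link, $T\subseteq Z_t$ misses $\cS^*$.
Hence $E\setminus T$ meets $\cS^*$, and in particular is nonempty.
Both $\frac18\Delta^{-|Z|}/\eta$ and $\lambda\Delta^{|T|}$ are integers, so weights remain
multiples of $\eta$.
Pruning therefore keeps them nonnegative, and terminates since it lowers the total weight
by $\eta$ each time.
Equation~\ref{eq:balanced} is its stopping condition.
Finally, if $i$ lies in a stored set $E$, then $g(\{i\})^L\le f(E)\le2$, so $g(\{i\})\le2$.
\end{proof}

Define the potential
\[
\Phi(\mu)~:=~\sum_E\theta(E)\mu(E)-\frac1{L+1}\sum_{T\ne\emptyset}\Delta^{-|T|}g(T)^{L+1}.
\]
It is $0$ when the epoch begins. By Lemma~\ref{lem:inv}, at the end of each step
\begin{equation}\label{eq:cap}
\Phi(\mu)~\le~2\sum_E\mu(E)~\le~4d/\Delta .
\end{equation}

\begin{lemma}\label{lem:progress}
A prune does not decrease $\Phi$.
Inserting $Z$ increases $\Phi$ by at least $\Delta^{-|Z|}/32$, and a link increases $\Phi$
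by at least $1/(256L^3)$.
In the last two cases, the increase is also at least $1/(4L)$ times the total weight added.
\end{lemma}
\begin{proof}
Primes denote values after the operation.
Each $g(T)$ is a nonnegative linear function of $\mu\ge0$, so $\Phi$ is concave.
Also $\partial\Phi/\partial\mu(E)=\theta(E)-f(E)$.
The tangent inequality at $\mu'$ gives
\begin{equation}\label{eq:tangent}
\Phi(\mu')-\Phi(\mu)~\ge~\sum_E\big(\mu'(E)-\mu(E)\big)\big(\theta(E)-f'(E)\big).
\end{equation}
We will also use that $f(E)^{1/L}$ is the $L$-norm of the vector
$(g(T))_{\emptyset\ne T\subseteq E}$, which has fewer than $2^L$ entries.

\emph{Prune.}
Each entry of this vector falls by $\eta\Delta^{|T|}\le1/\Delta$, so its norm falls by at
most $2/\Delta$.
As $f(E)>1$, we get $f'(E)^{1/L}\ge(1-2/\Delta)f(E)^{1/L}$. Hence
\[
f'(E)~\ge~\Big(1-\frac{2L}\Delta\Big)\Big(\theta(E)+\frac1{2L}\Big)
~\ge~\theta(E)+\frac1{2L}-\frac{4L}\Delta~\ge~\theta(E).
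\]
Since $\mu'(E)<\mu(E)$, the right side of Equation~\ref{eq:tangent} is nonnegative.

\emph{Insert.}
No subset of $Z$ was heavy, so
$g'(T)\le\frac14+\frac18\Delta^{|T|-|Z|}\le\frac38$ for all nonempty $T\subseteq Z$.
Thus $f'(Z)\le2^L(3/8)^L\le\frac34\le\theta(Z)-\frac14$.
By Equation~\ref{eq:tangent}, $\Phi$ gains at least a quarter of the added weight
$\frac18\Delta^{-|Z|}$.

\emph{Link.}
The total weight added is $\lambda g(T)\ge1/(64L^2)$.
For nonempty $U$ disjoint from $T$,
\[
g'(U)~=~g(U)+\lambda\Delta^{|U|+|T|}\sum_{E\supseteq U\cup T}\mu(E)
~=~g(U)+\lambda\,g(U\cup T).
\]
Fix a stored $E\supseteq T$, and let $U$ range over the nonempty subsets of $E\setminus T$.
The sets $U$ are distinct nonempty subsets of $E$, and so are the sets $U\cup T$.
The triangle inequality for the $L$-norm therefore gives
$f'(E\setminus T)^{1/L}\le(1+\lambda)f(E)^{1/L}$. Consequently
\[
f'(E\setminus T)
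~\overset{(a)}\le~\Big(1+\frac1{8L}\Big)f(E)
~\overset{(b)}\le~\theta(E)+\frac3{4L}
~\overset{(c)}\le~\theta(E\setminus T)-\frac1{4L}.
\]
Here $(a)$ uses $(1+\lambda)^L\le\e^{1/(16L)}\le1+1/(8L)$, $(b)$ uses both inequalities in
Equation~\ref{eq:balanced}, and $(c)$ uses $|T|\ge1$.
By Equation~\ref{eq:tangent}, $\Phi$ gains at least $1/(4L)$ times the added weight, and so
at least $1/(256L^3)$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n,d\ge1$ and all data generated by a monotone conjunction,
\[
\cL_n(\sigma_d)~\le~32\,d\,\log\big(4\lceil\log(n/d+1)\rceil\big).
\]
\end{theorem}
\begin{proof}
Since $\Delta=1024L^5$, Lemma~\ref{lem:progress} and Equation~\ref{eq:cap} show that in
epoch $L$
\begin{equation}\label{eq:counts}
\#\{\text{links}\}~\le~\frac d{L^2}
\qquad\text{and}\qquad
\sum_{t\text{ inserts}}\Delta^{-|Z_t|}~\le~\frac{d}{8L^5}.
\end{equation}
Every step of epoch $L$ falls into one of five cases.
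\begin{enumerate}
\item[(i)] $x_t=1$ and $Z_t$ is not suspect.
The loss is $|Z_t|\log\Delta=5|Z_t|\log(4L)$.
\item[(ii)] $x_t=1$ and $|Z_t|>K$.
Then $|Z_t|>L/(3\log\Delta)$, so the loss is $2L\le30|Z_t|\log(4L)$.
\item[(iii)] $x_t=1$ and a link occurs.
Each such step costs $2L$. By Equation~\ref{eq:counts}, they cost at most $2d/L$ in the
epoch.
\item[(iv)] $x_t=0$ and $Z_t$ is suspect.
By Equation~\ref{eq:log}, these steps cost at most
$d\,2^{L-1}\cdot2\cdot4^{-L}=d\,2^{-L}$ in the epoch.
\item[(v)] $x_t=0$ and $Z_t$ is inserted.
By Equations~\ref{eq:log} and~\ref{eq:counts}, these steps cost at most $d/(4L^5)$ in the
epoch.
\end{enumerate}
By Lemma~\ref{lem:live}, cases (i) and (ii) cost at most $30d\log(4L_n)$ over all epochs
together.
The other cases cost at most
\[
d\sum_{L=1}^{L_n}\Big(\frac2L+2^{-L}+\frac1{4L^5}\Big)
~\le~d\,(4+2\ln L_n)~\le~2d\log(4L_n). \qedhere
\]
\end{proof}

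The same potential controls the amount of computation.

\begin{proposition}\label{prop:time}
On $n$ examples generated by a monotone conjunction, $\sigma_d$ can be run in total time
$O(nd)+n^{1+o(1)}$ and space $O(d+\sqrt{nd})$.
\end{proposition}
\begin{proof}
Keep the nonzero weights and degrees in dictionaries, together with, for each variable, the
stored sets containing it.
A prediction takes $O(d)$ time to find $Z_t$, followed by at most $2^K=n^{o(1)}$ degree
lookups.

Now consider the updates in epoch $L$.
By Lemma~\ref{lem:progress} and Equation~\ref{eq:cap}, the total weight added is at most
$16Ld/\Delta$.
Dividing by $\eta$, there are at most $16Ld\Delta^K$ increases of individual weights, and
the same bound holds for the number of prunes.
Each changes at most $2^K$ degrees.
By Lemma~\ref{lem:inv}, a variable lies in at most $2\Delta^K$ stored sets at the start of
a step, and hence in at most $4\Delta^K$ during it.
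A link finds the stored supersets of $T$ by scanning the sets that contain one of its
elements.
The pruning loop need only examine sets that meet a set whose weight has just increased,
of which there are at most $4K\Delta^K$ per increase.
One pass suffices, pruning each set as often as needed, because pruning never raises a
load.
Evaluating a load takes at most $2^K$ lookups.

The updates thus take time
$d\Delta^{2K}2^KL^{O(1)}\le d\,2^{0.7L}L^{O(1)}=O(d\,2^L)$ and space
$d\Delta^K2^KL^{O(1)}=O(d\,2^{L/2})$.
The first epoch has $K=0$ and performs no updates, while $d\,2^{L_n}\le4n$ if $L_n\ge2$.
Summing the time over epochs completes the proof.
\end{proof}

\paragraph{Discussion.}
There is no need to choose between our two predictors.
Let $\gamma_d$ assign to each label sequence the average of the probabilities assigned by
$\beta_d$ and $\sigma_d$, and predict by conditioning.
It takes time $O(nd)+n^{1+o(1)}$ and space $O(nd)$, and satisfies
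\begin{equation}\label{eq:mix}
\cL_n(\gamma_d)~\le~1+\min\Big\{32d\log\big(4\lceil\log(n/d+1)\rceil\big),~d\log(d+1)+4\Big\}.
\end{equation}

\section{A matching lower bound for efficient predictors}\label{sec:lower}

If counting were easy, the Bayesian mixture would be efficient.
A superlinear lower bound therefore has to rest on computational hardness.
We use Goldreich's generator \cite{Gol00} on random hypergraphs.

\paragraph{Assumption.}
Fix a predicate $Q:\cB^r\to\cB$.
A \emph{sample} over $[N]$ is a pair $(I,y)$, where $I$ is a uniformly random $r$-tuple of
distinct elements of $[N]$, drawn independently for each sample.
In a \emph{null} sequence of samples, the bits $y$ are independent and uniform.
In a \emph{planted} sequence, one uniform seed $z\in\cB^N$ is drawn and each sample has
$y=Q(z_I)$, where $z_I$ lists the bits of $z$ indexed by $I$.
The \emph{advantage} of a circuit is the absolute difference between its acceptance
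probabilities in the two cases.
Circuits may use random bits.
A statement about polynomial size circuits and large $N$ means that, for each polynomial
size bound, it holds for all $N$ beyond some threshold.

\begin{assumption}\label{ass:prg}
There are constants $s>1$ and $r\ge2$, and a predicate $Q:\cB^r\to\cB$ taking both values
equally often, such that for large $N$, polynomial size circuits have advantage at most
$\frac13$ on $\lfloor N^s\rfloor$ samples.
\end{assumption}

Evidence and candidate predicates are given in \cite{App13,AL18}.
Daniely and Vardi \cite{DV21} derive many hardness results for PAC learning from the
version with every $s>1$ and uniform distinguishers.
We need only one $s$, but allow circuits.
The recent attack of Hair and Sahai \cite{HS26} concerns specially constructed expanders,
and does not apply to the random hypergraphs used here.

\begin{theorem}\label{thm:lower}
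Under Assumption~\ref{ass:prg}, for each $k\ge1$ there are constants $c,B_0>0$ with the
following property.
For every efficient predictor $\rho$, all sufficiently large $d$ and all $n\ge B_0d^k$,
there is a sequence of $n$ examples, generated by a $k$-CNF function of $d$ variables
without negations, on which
\[
\mathbb E\,\cL_n(\rho)~\ge~c\,d^k\log\log\min\{n/d^k,\,d\}.
\]
The expectation is over the random bits of $\rho$.
\end{theorem}

The case $k=1$ is that of monotone conjunctions.
The adversary works in phases.
In each, it mixes a few positive examples among many negative ones that look just like
them.
The negative examples are all explained by a small hidden set of variables, so most
variables remain available for later phases.
The proof takes three lemmas, all under Assumption~\ref{ass:prg}.
Put $\delta:=\min\{s-1,1\}/4$.

\paragraph{Hiding a small set.}
The first lemma is a routine amplification.

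\begin{lemma}\label{lem:amp}
For large $N$, polynomial size circuits have advantage at most $1/\log N$ on
$\lfloor N^{1+2\delta}\rfloor$ samples.
\end{lemma}
\begin{proof}
Suppose that for infinitely many $N$, a polynomial size circuit $C$ does better.
Let $R:=\lceil\log^3N\rceil$, take $\lfloor(RN)^s\rfloor$ samples over $[RN]$, and split
$[RN]$ into $R$ blocks of size $N$.
An index tuple lies inside a given block with probability $(1-o(1))R^{-r}$.
As $s>1+2\delta$, a Chernoff bound shows that with probability $1-o(1)$ each block receives
at least $\lfloor N^{1+2\delta}\rfloor$ samples.
Keeping that many from each block gives $R$ independent sequences over $[N]$, all null or
all planted.
Run $C$ on each, and compare the fraction accepted with the midpoint of its two acceptance
probabilities.
By Hoeffding's inequality, this test errs with probability at most
$\exp(-R/(2\log^2N))=o(1)$, contradicting Assumption~\ref{ass:prg}.
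\end{proof}

A sample rules out some values of $z_I$, and so yields a clause satisfied by $z$.
This passage from predicates to clauses is familiar from work on random constraint
satisfaction \cite{Fei02}, and it hides a set of density $\frac12$.
We iterate it in a tournament to reach density $2^{-h}$.
Call a tuple of elements of $[N]\times\cB^h$ \emph{proper} if its first coordinates are
distinct.

\begin{lemma}\label{lem:hide}
The following holds for polynomial size circuits $C$ and large $N$.
Let $h\ge1$ satisfy $w:=r^h\le\sqrt{\log N}$, and let $M\le N^{1+\delta}$.
Suppose $C$ accepts a list of $M$ independent uniform proper $w$-tuples with probability at
least $\frac34$.
Then there are a set $S_0\subseteq[N]\times\cB^h$ of size $N$ and a fixed list of $M$
proper $w$-tuples, each with an entry in $S_0$, that $C$ accepts with probability at least
$\frac12$.
\end{lemma}
\begin{proof}
We may take $M=\lfloor N^{1+\delta}\rfloor$, since $C$ can ignore surplus tuples.
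For $0\le b\le h$ we define a distribution $H_b$ on lists.
Draw uniform seeds $z^1,\dots,z^b\in\cB^N$, and then generate each tuple independently as
follows.
Choose distinct first coordinates $i_1,\dots,i_w$ uniformly, and let $A_0:=[w]$.
In round $q=1,\dots,b$, split the positions in $A_{q-1}$, in increasing order, into groups
of $r$.
For a group whose first coordinates form the tuple $I$:
\begin{enumerate}
\item let $y:=Q(z^q_I)$, and draw $u$ uniformly from $Q^{-1}(1-y)$;
\item use the $r$ bits of $u$ as the $q$th bits of the group's second coordinates;
\item put into $A_q$ the first position of the group at which $u$ and $z^q_I$ differ.
\end{enumerate}
Such a position exists because $Q(u)\ne Q(z^q_I)$.
After round $b$, fill all unassigned bits uniformly.

Under $H_0$ the tuples are independent, uniform and proper.
Under $H_h$, the set $A_h$ consists of one position, and the entry there belongs to
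\[
S_0~:=~\big\{\big(i,(1-z^1_i,\dots,1-z^h_i)\big):i\in[N]\big\}.
\]
By averaging, it suffices to show that $C$ accepts $H_h$ with probability at least
$\frac12$.

Fix $b\ge1$. We convert planted samples into $H_b$ and null samples into $H_{b-1}$.
Draw $z^1,\dots,z^{b-1}$, and repeat the following trial.
Take $w/r$ fresh samples and concatenate their index tuples into $(v_1,\dots,v_w)$.
The trial fails if an index repeats, which has probability at most $w^2/N\le\frac12$.
Otherwise draw a uniform permutation $\pi$ of $[w]$, set $i_{\pi(j)}:=v_j$, and run rounds
$1,\dots,b-1$.
The trial succeeds if $\pi(1),\dots,\pi(w)$ lists $A_{b-1}$ in increasing order, followed
by its complement in increasing order.

Given that no index repeats, $(i_1,\dots,i_w)$ is uniform and independent of $\pi$.
Success then has probability exactly $1/w!$, whatever the seeds, the first coordinates and
the outcomes of the rounds.
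Conditioning on success therefore leaves their joint distribution unchanged.
On success, the $j$th group of round $b$ has the same index tuple as the $j$th sample of
the trial.
Carry out steps 1 and 2 of round $b$ using the bit $y$ of that sample, fill the remaining
bits uniformly, and output the tuple.
Planted samples give tuples distributed as in $H_b$, with their seed as $z^b$.
With null samples each $u$ is uniform on $\cB^r$, as $Q$ takes both values equally often,
so the tuples are distributed as in $H_{b-1}$.

By a Chernoff bound, $4Mw!$ trials yield $M$ successes except with probability at most
$\e^{-M/4}$.
Since $w!=N^{o(1)}$, they use at most $N^{1+2\delta}$ samples, and the conversion has
polynomial size.
By Lemma~\ref{lem:amp}, the acceptance probabilities of $C$ under $H_{b-1}$ and $H_b$
differ by $O(1/\log N)$, uniformly in $b$.
As $h\le\log\log N$, those under $H_0$ and $H_h$ differ by $o(1)$.
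\end{proof}

\paragraph{A single phase.}
Fix $k$ and an efficient predictor $\rho$.
For an integer $B$ with $B_0\le B\le d^{\delta/2}$, let
\[
h:=\Big\lfloor\frac{\log\log B}{2\log r}\Big\rfloor,\quad
w:=r^h,\quad
W:=\Big\lceil\frac{8\log B}h\Big\rceil,\quad
N:=\Big\lfloor\frac d{2^{h+3}}\Big\rfloor,\quad
m:=\Big\lfloor\frac NW\Big\rfloor .
\]
Then $2^h\le w\le\sqrt{\log B}$.
Choose the integer constant $B_0\ge2^{10}$ so large that $h\ge4$ and
$2w\le W\le9(\log B)/h$ whenever $B\ge B_0$.
For large $d$ we have $N\ge\sqrt d$, and hence
\[
B\le N^\delta,\qquad w\le\sqrt{\log N},\qquad w^2/N\le B^{-2},\qquad m\ge N/(2W).
\]

\begin{lemma}\label{lem:phase}
For all large $d$ and all $B$ as above, the following holds.
Fix a history of at most $d^{k+1}$ examples, and disjoint sets $F,V\subseteq[d]$ with
$|V|=(2^h+1)N$.
There are disjoint $P,S\subseteq V$ with $|P|+|S|\le3N$, and $mB$ further examples with
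zero sets $F\cup Y_j$, where $Y_j\subseteq V$, such that:
\begin{enumerate}
\item[(a)] $Y_j\subseteq P$ for the positive examples, and $Y_j$ meets $S$ for the negative
ones;
\item[(b)] the expected loss of $\rho$ on the further examples is at least $Nh/72$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first analyze a random continuation.
Draw $m$ batches of $B$ independent uniform tuples from $V^W$, and independently mark one
uniformly chosen tuple in each batch.
Let $P$ consist of the entries of the marked tuples, padded by a fixed rule to exactly $N$
elements of $V$.
Identify $V\setminus P$ with $[N]\times\cB^h$, also by a fixed rule.
Let $Y_j$ be the set of entries of tuple $j$, and give it the label $1$ exactly when
$Y_j\subseteq P$.

Call an unmarked tuple \emph{regular} if it has at least $w$ entries outside $P$ and the
first $w$ of these, its \emph{core}, form a proper tuple.
Call the other unmarked tuples \emph{irregular}.
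Unmarked tuples are independent of $P$, and $|P|/|V|\le2^{-h}$.
Since $w\le W/2$ and $h\ge4$, each is irregular with probability at most
\[
2^W2^{-hW/2}+w^2/N~\le~2^{-hW/4}+B^{-2}~\le~2B^{-2}.
\]
Let $G$ be the event that at most $m$ tuples are irregular.
By Markov's inequality, $G$ fails with probability at most $2/B\le\frac18$.
Regular tuples have label $0$, so on $G$ at most $2m$ labels are $1$.

Let $\Lambda:=\frac m2\log B$.
Condition on the tuples and the random bits of $\rho$, but not on the marks.
Then $\rho$ defines a distribution on label strings for the continuation, so at most
$2^\Lambda$ strings have loss below $\Lambda$.
Marked tuples have label $1$.
Hence a string with at most $2m$ ones arises from at most $2^{2m}$ of the $B^m$ equally
likely markings.
The probability that $G$ holds and the loss is below $\Lambda$ is thus at most
\[
2^{\Lambda+2m}B^{-m}~=~(4/\sqrt B)^m~\le~\tfrac18 .
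\]
Overall, with probability at least $\frac34$, $G$ holds and the loss is at least $\Lambda$.

Now condition instead on the marks, on the marked and irregular tuples, and, for each
regular tuple, on the positions of its core and all its other entries.
This determines $P$, the labels and whether $G$ holds.
It leaves the cores independent, uniform and proper.
By averaging, we can fix an outcome for which $G$ holds and the loss is at least $\Lambda$
with conditional probability at least $\frac34$.
Hard-wire this outcome and the history into a circuit that receives the cores, runs $\rho$,
and accepts if the product of the probabilities given to the new labels is at most
$B^{-m/2}$.
Its size is bounded by a fixed polynomial in $d$, and so in $N$.
There are at most $mB\le N^{1+\delta}$ cores.

Lemma~\ref{lem:hide} supplies a set $S_0\subseteq V\setminus P$ of size $N$, and cores that
all meet $S_0$, for which the loss is at least $\Lambda$ with probability at least
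$\frac12$.
Form $S$ by adding to $S_0$ one entry outside $P$ from each irregular tuple with label $0$.
Then (a) holds and $|S|\le N+m\le2N$.
The expected loss is at least $\Lambda/2\ge N(\log B)/(8W)\ge Nh/72$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B:=\lfloor\min\{n/d^k,d^{\delta/2}\}\rfloor$, so that
$h=\Omega(\log\log\min\{n/d^k,d\})$.
Let $X$ consist of the first $\lceil d/2\rceil$ variables.
For each $(k-1)$-element set $F\subseteq[d]\setminus X$ in turn, we run
$J:=\lfloor d/(12N)\rfloor\ge d/(24N)$ phases.
A phase extends the history by Lemma~\ref{lem:phase}, using a set $V\subseteq X$ that
avoids the sets $P$ and $S$ of all earlier phases with the same $F$.
This is possible because those sets cover at most $3NJ\le d/4$ variables, while
$|V|\le d/4$.
In total there are at most $d^{k-1}JmB\le d^kB\le\min\{n,d^{k+1}\}$ examples.
Pad the sequence to length $n$ with all-ones inputs labeled $1$.

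Let $P_F$ and $S_F$ be the unions of the sets $P$ and $S$ over the phases for $F$.
They are disjoint by construction.
Consider the $k$-CNF function
\[
a~\mapsto~\bigwedge_F~\bigwedge_{v\in S_F}~\bigvee_{i\in F\cup\{v\}}a^i .
\]
An input with zero set $F\cup Y$, where $Y\subseteq X$, falsifies it exactly when $Y$ meets
$S_F$.
By Lemma~\ref{lem:phase}(a), this function generates the whole sequence.
By Lemma~\ref{lem:phase}(b), the expected loss is at least
\[
\binom{\lfloor d/2\rfloor}{k-1}\cdot\frac d{24N}\cdot\frac{Nh}{72}~=~\Omega(d^kh).
\]
The implied constants depend only on $k$, $r$ and $s$.
\end{proof}

\section{Consequences for $k$-CNF Boolean functions}

For the upper bound we apply Valiant's reduction \cite{Val84}, as in \cite{VH14}.
Replace each input by the truth values of all $d':=(2d)^k$ clauses of $k$ literals.
A $k$-CNF function is a monotone conjunction of these $d'$ new variables, so we can run
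$\gamma_{d'}$ on them.

\begin{corollary}\label{cor:kcnf}
Fix $k\ge1$.
There is a deterministic predictor, with total running time $O(nd^k)+n^{1+o(1)}$, whose
loss on any $n$ examples generated by a $k$-CNF function of $d\ge2$ variables is
\[
O\Big(d^k\min\big\{\log\log(n/d^k+4),~\log d\big\}\Big).
\]
Under Assumption~\ref{ass:prg}, for $B_0d^k\le n\le2^{(\log d)^{O(1)}}$, the optimal order
of the worst case expected loss of an efficient predictor is
$\Theta\big(d^k\log\log(n/d^k)\big)$.
\end{corollary}
\begin{proof}
The first claim is Equation~\ref{eq:mix} with $d'$ in place of $d$.
The second follows from Theorem~\ref{thm:lower}, since
$\log\log(n/d^k)=O(\log\log\min\{n/d^k,d\})$ in the stated range.
\end{proof}

The corresponding bounds in \cite{VH14} are $O(d^{2k})$ and $O(d^k\log n)$.

\section{Discussion}

The predictor $\beta_d$ is as simple as the hybrid predictor of \cite{VH14}, and its bound
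is below $2d^2$ for every $d\ge2$.
The further gain from $\sigma_d$ is asymptotic.
Its constants were chosen to keep the proofs short, and $K$ becomes positive only at
impractically long horizons.
It also uses more memory than the $O(d)$ space algorithm of \cite{VH14}.

For horizons beyond quasi-polynomial, our bounds do not meet.
In particular, the best horizon-free guarantee for efficiently predicting monotone
conjunctions lies between $\Omega(d\log\log d)$, under Assumption~\ref{ass:prg}, and
$O(d\log d)$.
We leave its exact order open.

\section{Conclusion}

Monotone conjunctions, and $k$-CNF functions for fixed $k$, can be predicted efficiently
with a worst case loss within a doubly logarithmic factor of the Bayesian optimum.
If random local functions are pseudorandom at some polynomial stretch, then for horizons up
to quasi-polynomial this factor can be improved by at most a constant.

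\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{0.17\textwidth} \= \kill
{\bf Symbol} \> {\bf Meaning}\\[0.5ex]
$d,\ n$ \> number of variables, number of examples\\[0.5ex]
$\cS^*$ \> variables of the target conjunction\\[0.5ex]
$\cD_t,\ Z_t$ \> variables not yet discarded, and those among them false in $a_t$\\[0.5ex]
$\beta_d,\ \sigma_d,\ \gamma_d$ \> the memorizing predictor, Algorithm~\ref{alg:main}, and their mixture\\[0.5ex]
$L,\ K,\ \Delta$ \> epoch, size limit for stored sets, base of the predictions\\[0.5ex]
$\lambda,\ \eta$ \> step sizes for linking and pruning\\[0.5ex]
$\mu,\ g,\ f,\ \theta$ \> weight, degree, load and threshold of a set\\[0.5ex]
$\Phi$ \> potential\\[0.5ex]
$Q,\ r,\ s,\ N$ \> predicate, arity, stretch exponent and seed length\\[0.5ex]
$h,\ w,\ W$ \> number of tournament rounds, core length, tuple length\\[0.5ex]
$m,\ B$ \> number and size of the batches in a phase
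\end{tabbing}

\end{document}
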